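\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Qv}{\mathsf{Q}^{\mathrm{vic}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ev}[1]{\langle#1\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\PN}[1]{\|#1\|_{\mathrm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Each order of derivative measurement saves a factor of $n$\\ in variational optimization of local Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrow and Napp introduced a black-box model of variational quantum algorithms and showed that measuring gradients can be more efficient than measuring energies. Their separation concerns one family of non-interacting observables and requires the energy measurements to be made near the optimum. They left open whether derivatives beyond the first can help. We extend the separation to every order, with matching upper and lower bounds and no restriction on the queried states. Fix $k\ge2$, and consider all $k$-local observables on $n$ qubits whose Pauli coefficients have absolute sum at most $E$. With derivative measurements of order at most $r\le k$, optimizing this class to a precision $\epsilon$ below an inverse-polynomial threshold takes $\Theta(n^{k+1-r}E^2/\epsilon^2)$ queries. Orders above $k$ give no further gain. We also construct gapped $k$-local families on which order $k$ attains the Harrow--Napp rate $\Theta(n^2/\epsilon)$, while energy measurements near the optimum need $\Theta(n^{2k+2}/\epsilon^2)$ queries. The earlier lower bound was $\Omega(n^3/\epsilon^2)$. Finally, for nonlocal observables, derivatives of high order give an exponential advantage at constant precision.
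\end{abstract}

\section{Introduction}
\subsection{Derivative measurements in variational algorithms}

A variational algorithm searches for a low-energy state of an observable $H$. A quantum device prepares trial states $\ket\theta$, and a classical outer loop uses measurement outcomes to minimize $f(\theta)=\bra\theta H\ket\theta$. One run of the device can give an unbiased estimate of $f$. With a slightly longer circuit it can instead give an unbiased estimate of a partial derivative of $f$. An algorithm has \emph{order $r$} if the derivatives that it measures have order at most $r$.

Harrow and Napp \cite{HN} compared these options by placing $H$ inside a sampling oracle. For $n\ge15$ and $\epsilon\le0.01n$ they constructed a family of $1$-local observables on $n$ qubits with the following properties \cite[Theorems 5.1--5.3]{HN}. A first-order algorithm reaches expected error $\epsilon$ in $O(n^2/\epsilon)$ queries. A zeroth-order algorithm needs $\Omega(n^3/\epsilon^2)$ queries, provided that every state it queries is $100\epsilon$-optimal for some member of the family. Algorithms of any order need $\Omega(n^2/\epsilon)$ queries. For this family, then, only the first derivative matters. In their conclusion they asked whether higher derivatives help for more complicated observables.

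\subsection{Summary of results}

We show that their separation is the first step of a strict hierarchy, and we determine the size of every step. The locality $k$ is a constant throughout. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Observables & Precision & Algorithms & Queries\\
\midrule
$1$-local family of \cite{HN} & $\epsilon\le0.01n$ & order $0$, near the optimum & $\Omega(n^3/\epsilon^2)$ \cite{HN}\\
 & & order $r\ge1$ & $\Theta(n^2/\epsilon)$ \cite{HN}\\
\midrule
All $k$-local, $k\ge2$ & $\epsilon\le cEn^{(1-k)/2}$ & order $r\le k$ & $\Theta(n^{k+1-r}E^2/\epsilon^2)$\\
 & & order $r\ge k$ & $\Theta(nE^2/\epsilon^2)$\\
\midrule
Gapped family, $k\ge1$ & $\epsilon\le cn^{2-k}$ & order $0$, near the optimum & $\Theta(n^{2k+2}/\epsilon^2)$\\
 & & order $r\le k$ & $\Theta(n^{k+2-r}/\epsilon)$\\
 & & order $r\ge k$ & $\Theta(n^2/\epsilon)$\\
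\midrule
$-\ket s\bra s$, $s\in\{0,1\}^n$ & $\epsilon=1/4$ & order $r\le n-2\log_2n$ & $\Theta(2^{n-r})$\\
\bottomrule
\end{tabular}
\caption{Query complexity in the model of \cite{HN}. The constant $c>0$ depends only on $k$. Queried states are unrestricted unless stated otherwise.}\label{tab}
\end{table}

\subsubsection*{The complexity of all $k$-local observables}

Our main result assumes only locality and a bound $E$ on the absolute sum of the Pauli coefficients.

\begin{theorem}[Informal]
Let $k\ge2$ and $0\le r\le k$. At high precision, the best order-$r$ algorithm for the class of all $k$-local observables makes $\Theta(n^{k+1-r}E^2/\epsilon^2)$ queries. Orders above $k$ save at most a constant factor.
\end{theorem}

The upper bound comes from estimating $H$ in operator norm. The main work is to show that finding a good state is as hard as this estimation problem. We use a $k$-spin glass in a transverse field that exceeds the typical local field of the glass by only a constant factor. At this field strength the couplings contribute an extensive amount of energy. We prove that collecting most of this energy requires learning a constant fraction of all $\binom nk$ couplings.

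\subsubsection*{A stronger separation near the optimum}

In a stronger field the same model is gapped and has the normalization $E=\Theta(n)$ of \cite{HN}. This allows a direct comparison.

\begin{theorem}[Informal]
For each $k\ge1$ there is a gapped $k$-local family that an order-$k$ algorithm optimizes with $O(n^2/\epsilon)$ constant-depth queries, all near the optimum. Order $r<k$ needs $\Theta(n^{k+2-r}/\epsilon)$ queries when every state may be queried. Order $0$ needs $\Theta(n^{2k+2}/\epsilon^2)$ queries near the optimum.
\end{theorem}

The case $k=1$ gives the three statements of Harrow and Napp over their whole range of $\epsilon$, with $n^4/\epsilon^2$ in place of $n^3/\epsilon^2$.

\subsubsection*{An exponential separation}

\begin{theorem}[Informal]
There is a nonlocal family with $E=1$ for which, at constant precision, order $r$ needs at least $2^{n-r}$ queries, while order $n-1$ needs only $O(n^2)$.
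\end{theorem}

Like the results of \cite{HN}, these are statements about query cost for an oracle that reports a measurement outcome but does not report which Pauli term it measured. Our algorithm for general $k$-local observables diagonalizes an estimate of $H$, so it is not time-efficient. The algorithms for the gapped family use polynomial classical time.

\subsection{Related work}

The closest work is \cite{HN}. From it we take the oracle, the reduction of a sign-learning problem to optimization, and the use of a field tilted by $\pi/4$. We know of no earlier separation between orders $r$ and $r+1$ in this model for any $r\ge1$.

Circuits that measure higher derivatives are studied in \cite{MBK,LDO}. Cerezo and Coles \cite{CC} show that higher derivatives are exponentially small on a barren plateau. This is consistent with our exponential separation, where the noise of the estimator shrinks along with the derivative. Shot lower bounds for zeroth-order access appear in \cite{WJCD} for continuous bandits and in \cite{ASGL} for certifying single-gate updates. Classical bandit optimization of low-rank polynomials is studied in \cite{HHK}.

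Several of our tools are known. The information bound is a form of Assouad's method, used as in \cite{Shamir}; the proof in \cite{ASGL} also sums the sensitivity of one query over many alternatives. Learning an observable from random product states follows \cite{HCP}. The sequential coupling in Lemma~\ref{lem:gainupper} is Marton's \cite{Marton}. The transverse-field $k$-spin glass is a standard model (see e.g.\ \cite{MW}), although we use no prior results about it. The exponential lower bound adapts the usual argument for unstructured search.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and lists the standard inequalities that we use. Section~\ref{sec:box} describes the oracle. Section~\ref{sec:upper} gives the algorithm for general local observables. Section~\ref{sec:sep} states and proves the separations, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
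\subsection{Conventions and notation}

Implicit constants depend only on $k$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. For $H=\sum_Ph_PP$, expanded in Pauli strings, put $\PN H=\sum_P|h_P|$. The set of qubits on which $P$ acts nontrivially is $\supp P$, and its size is $|P|$. Let
\[
\mathcal L_{n,k}(E)=\Big\{H=\sum_{|P|\le k}h_PP\ :\ h_P\in\mathbb R,\ \PN H\le E\Big\}.
\]
For a single-qubit operator $O$ and a set $S$ of qubits, write $O_S=\prod_{i\in S}O_i$. We often use
\[
W=(Y+Z)/\sqrt2,\qquad\text{which satisfies}\quad W^2=I,\quad WX=-XW,\quad \PN W=\sqrt2.
\]

\subsection{Requisite inequalities}

\begin{theorem}[Matrix Bernstein {\cite[Theorem 6.1.1]{Tropp}}]\label{thm:bern}
Let $M_j$ be independent, mean-zero Hermitian operators on $n$ qubits with $\|M_j\|\le L$. Then
\[
\E\Big\|\sum_jM_j\Big\|\le\Big(2(n+1)\Big\|\sum_j\E M_j^2\Big\|\Big)^{1/2}+\frac{(n+1)L}3.
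\]
\end{theorem}

\begin{theorem}[Bonami's inequality {\cite[Theorem 9.21]{OD}}]\label{thm:bonami}
Let $\phi:\{\pm1\}^n\to\mathbb R$ have degree at most $t$, and let $q\ge2$. Under the uniform measure, $\|\phi\|_{L^q}\le(q-1)^{t/2}\|\phi\|_{L^2}$.
\end{theorem}

We also use Hoeffding's inequality and the following fact \cite[Chapter 4]{Ver}. There is a set of at most $9^n$ unit vectors $y\in\mathbb R^n$ such that $\|A\|\le2\max_y|y^\top Ay|$ for every real symmetric $A$.

Let $D(\cdot\|\cdot)$ be the relative entropy in nats. It satisfies $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$. If $p,q$ are laws on $\{\pm1\}$ with means $\mu,\mu'$, comparison with the $\chi^2$-divergence gives
\begin{equation}\label{eq:kl}
D(p\|q)\le\frac{(\mu-\mu')^2}{1-\mu'^2}.
\end{equation}

\section{Black-box formulation}\label{sec:box}
\subsection{The sampling oracle}

We recall the oracle of \cite[Sections 3 and 5.4]{HN}. A query of order $r$ specifies a parameterization
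\[
\ket\theta=e^{-iA_p\theta_p/2}\cdots e^{-iA_1\theta_1/2}\ket\Psi,
\]
a point $\theta$, and indices $j_1\le\dots\le j_r$. The starting state and the Hermitian generators are arbitrary, and may change between queries.

Expand each generator in signed Pauli strings with positive coefficients. A \emph{branch} $b$ is a choice of one string $Q_s$ from each $A_{j_s}$. Let $\beta_b$ be the product of the chosen coefficients. Let $\tilde Q_s$ be $Q_s$ conjugated by the pulses that follow pulse $j_s$. This is a Hermitian unitary supported in a light cone $L_s$ determined by the query. Define
\[
\mathcal D_b(O)=(i/2)^r[\tilde Q_1,[\cdots[\tilde Q_r,O]\cdots]],
\qquad\text{so that}\qquad
\partial_{j_1}\cdots\partial_{j_r}f=\sum_b\beta_b\bra\theta\mathcal D_b(H)\ket\theta.
\]

The oracle discards terms that vanish because a commutator involves disjoint sets of qubits. Harrow and Napp give this rule explicitly for $r=1$ and in words for larger $r$. We write it out as follows. A set $B$ of qubits \emph{survives} $b$ if
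\[
L_s\cap(B\cup L_{s+1}\cup\dots\cup L_r)\ne\varnothing\qquad\text{for all }1\le s\le r.
\]
If $B$ does not survive, then $\mathcal D_b$ annihilates every operator supported in $B$. Put
\[
\Gamma(b)=\sum_{P:\ \supp P\text{ survives }b}|h_P|,\qquad \Gamma=\sum_b\beta_b\Gamma(b).
\]
The oracle samples a surviving pair $(b,P)$ with probability $\beta_b|h_P|/\Gamma$ and makes one measurement. Its output $\xi\in\{\pm\Gamma\}$ has mean $\partial_{j_1}\cdots\partial_{j_r}f$. For $r=0$ there is one branch, every set survives, and $\Gamma=\PN H$. If $\Gamma=0$, the output is $0$.

The lower bounds use three consequences of this description.
\begin{itemize}
\item[(O1)] $\|\mathcal D_b(O)\|\le\|O\|$.
\item[(O2)] A surviving set $B$ contains a \emph{core} of at most $r$ qubits, all of whose supersets survive. To obtain one, pick a qubit from each nonempty $B\cap L_s$.
\item[(O3)] The mean of $\xi/\Gamma$ is the convex combination of the numbers $\bra\theta\mathcal D_b(H)\ket\theta/\Gamma(b)$ with weights $\beta_b\Gamma(b)/\Gamma$, taken over the branches with $\Gamma(b)>0$.
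\end{itemize}

\subsection{Query complexity}

\begin{definition}
For a family $\mathcal H$, let $\Q_r(\mathcal H,\epsilon)$ be the least $T$ with the following property. Some randomized adaptive algorithm makes at most $T$ queries of order at most $r$, and outputs a description of a state $\psi$ with $\E\bra\psi H\ket\psi-\lmin(H)\le\epsilon$ for every $H\in\mathcal H$.

Define $\Qv_r(\mathcal H,\epsilon)$ in the same way, with the added requirement that each queried state satisfy $\bra\theta H'\ket\theta-\lmin(H')\le100\epsilon$ for some $H'\in\mathcal H$. We call the set of such states the \emph{vicinity}.
\end{definition}

\section{General upper bounds for local observables}\label{sec:upper}
\subsection{Coefficient estimators from oracle queries}

For $R\subseteq[n]$, let $\Gamma_R=\sum_{P:\,\supp P\supseteq R}|h_P|$.

\begin{lemma}[Probes]\label{lem:probe}
Let $\sigma=\bigotimes_i\sigma_i$ be a product of single-qubit Pauli eigenstates. There is a query of order $|R|$, with a depth-one parameterization, whose output satisfies
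\[
\xi\in\{\pm\Gamma_R\},\qquad\E\xi=\sum_{P:\,\supp P\supseteq R}h_P\tr(P\sigma).
\]
If $\sigma$ is uniformly random and $\supp P\supseteq R$, then $3^{|P|}\tr(P\sigma)\xi$ has mean $h_P$ and second moment $3^{|P|}\Gamma_R^2$.
\end{lemma}

\begin{proof}
Start each qubit $i\notin R$ in $\sigma_i$. To each $i\in R$ apply one rotation, about a Pauli axis perpendicular to the Bloch vector of $\sigma_i$. Choose the starting Bloch vector perpendicular to both, with the sign that makes its velocity at $\theta_i=0$ equal to the Bloch vector of $\sigma_i$. The density matrix of qubit $i$ then has derivative $\sigma_i-I/2$. The mixed derivative of $f$ in all $|R|$ angles is therefore
\[
\tr\Big[H\bigotimes_{i\in R}(\sigma_i-I/2)\otimes\bigotimes_{i\notin R}\sigma_i\Big],
\]
which is the stated sum. The light cones are the singletons of $R$, so exactly the supersets of $R$ survive. The last claim follows from $\xi^2=\Gamma_R^2$ and
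\begin{equation}\label{eq:orth}
\E_\sigma[\tr(P\sigma)\tr(P'\sigma)]=3^{-|P|}\mathbf 1[P=P'].\qedhere
\end{equation}
\end{proof}

We call this query a \emph{probe of $R$}, and a \emph{random probe} when $\sigma$ is uniform.

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
For $0\le r\le k$ and $0<\epsilon\le E$,
\[
\Q_r(\mathcal L_{n,k}(E),\epsilon)=O\big(n^{k+1-r}E^2/\epsilon^2+n^r\big).
\]
\end{theorem}

\begin{proof}
Assign to each string $P$ with $|P|\le k$ the set $R(P)$ of the first $\min(r,|P|)$ qubits of its support. A set $R$ with $|R|<r$ receives only strings supported exactly on $R$. A set with $|R|=r$ receives $O(n^{k-r})$ strings. Hence
\[
\Delta:=\max_R\sum_{P:\,R(P)=R}3^{|P|}=O(n^{k-r}).
\]

First probe each $R$ with $|R|\le r$ once. The magnitude of the output is $\Gamma_R$. Then, for a parameter $t$, make $T_R=\lceil t\Gamma_R/E\rceil$ independent random probes of each such $R$. Since $\sum_R\Gamma_R\le2^kE$, the total cost is $O(t+n^r)$. For each random probe of $R$, form
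\[
M=\frac\xi{T_R}\sum_{P:\,R(P)=R}3^{|P|}\tr(P\sigma)P.
\]
Let $\hat H$ be the sum of all these operators. Lemma~\ref{lem:probe} gives $\E\hat H=H$.

We have $\|M\|\le\Delta E/t$. Since $\xi^2$ is deterministic, \eqref{eq:orth} gives $\E M^2\preceq\Delta\Gamma_R^2T_R^{-2}I$. Summing over probes,
\[
\sum\E(M-\E M)^2\preceq\sum_{R:\,\Gamma_R>0}\frac{\Delta\Gamma_R^2}{T_R}I\preceq\frac{2^k\Delta E^2}tI.
\]
Theorem~\ref{thm:bern} yields $\E\|\hat H-H\|=O(E\sqrt{n\Delta/t}+En\Delta/t)$. This is at most $\epsilon/2$ for a suitable $t=O(n\Delta E^2/\epsilon^2)$. Output a ground state of $\hat H$. Its error for $H$ is at most $2\|\hat H-H\|$.
\end{proof}

\section{Oracle separations between all orders of derivative measurement}\label{sec:sep}

We now state the results precisely. In the first two theorems, $c>0$ is a sufficiently small constant depending on $k$.

\begin{theorem}[All local observables]\label{thm:main}
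Let $k\ge2$, $n\ge k+2$ and $0<\epsilon\le cEn^{(1-k)/2}$. For every $r\ge0$,
\[
\Q_r(\mathcal L_{n,k}(E),\epsilon)=\Theta\Big(n^{1+\max(k-r,0)}\frac{E^2}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{theorem}[A gapped family]\label{thm:gap}
Let $n\ge k\ge1$ and $0<\epsilon\le cn^{2-k}$, where one may take $c=1/32$ if $k=1$. There is a family $\mathcal H=\mathcal H^\epsilon_{n,k}$ of $k$-local observables with $\PN H=\Theta(n)$ and spectral gap at least $1$, such that:
\begin{itemize}
\item[(a)] $\Q_r(\mathcal H,\epsilon)=\Theta(n^{2+\max(k-r,0)}/\epsilon)$ for every $r\ge0$;
\item[(b)] $\Qv_0(\mathcal H,\epsilon)=\Theta(n^{2k+2}/\epsilon^2)$, $\ \Qv_1(\mathcal H,\epsilon)=O(n^{2k}/\epsilon)$, and $\Qv_k(\mathcal H,\epsilon)=\Theta(n^2/\epsilon)$.
\end{itemize}
One fixed product state is $32\epsilon$-optimal for every member of $\mathcal H$.
\end{theorem}

\begin{theorem}[Exponential separation]\label{thm:exp}
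Let $\mathcal G_n=\{-\ket s\bra s:s\in\{0,1\}^n\}$. For $n\ge2$ and $0\le r\le n-1$,
\[
2^{n-r}\le\Q_r(\mathcal G_n,1/4)\le24\cdot2^{n-r}+8n(n+6).
\]
\end{theorem}

\subsection{Defining $\mathcal H^\epsilon_{n,k}$}

Let $S$ range over the $k$-element subsets of $[n]$, and put
\[
N=\binom nk,\qquad d=\binom{n-1}{k-1}=\frac{kN}n,\qquad\delta=\sqrt{\frac{32k\epsilon}N}.
\]

\begin{definition}
For $z\in\mathbb R^N$, let
\[
F_z=\sum_Sz_SX_S,\qquad H_z=-\sum_{i=1}^nW_i-\frac1d\sum_SW_S-\delta F_z.
\]
The family is $\mathcal H^\epsilon_{n,k}=\{H_v:v\in\{\pm1\}^N\}$.
\end{definition}

Let $\ket\varnothing$ be the product state with every $W_i=1$. It is the ground state of $H_0$, and we call its energy $\lambda_0$. The states $\ket B=X_B\ket\varnothing$, for $B\subseteq[n]$, form an orthonormal eigenbasis of $H_0$. The eigenvalue of $\ket B$ depends only on $|B|$.

Put $\Pi_i=(I-W_i)/2$ and $\hat\nu=\sum_i\Pi_i$, so that $\hat\nu\ket B=|B|\ket B$. For a vector $\psi$ we write $\nu=\bra\psi\hat\nu\ket\psi$. Since $0\preceq I-W_S\preceq2\sum_{i\in S}\Pi_i$,
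\begin{equation}\label{eq:sandwich}
2\hat\nu\preceq H_0-\lambda_0\preceq4\hat\nu.
\end{equation}
Also $X_i=\Pi_iX_i+X_i\Pi_i$. Hence, for any Hermitian $O$ acting trivially on qubit $i$,
\begin{equation}\label{eq:flip}
|\bra\psi X_iO\ket\psi|\le2\|\Pi_i\psi\|\,\|O\psi\|.
\end{equation}
Finally, define the \emph{gain} $g(z)=\lambda_0-\lmin(H_z)$. It is nonnegative because $\bra\varnothing F_z\ket\varnothing=0$.

\subsection{Proof of Theorem~\ref{thm:main}: all local observables}

In the stated range, $E^2/\epsilon^2\ge n^{k-1}$, so the term $n^r$ in Theorem~\ref{thm:upper} is dominated by the other term. This proves the upper bound.

For the lower bounds we draw a uniform sign vector $V$ and run the algorithm on an observable $A_V$, where $z\mapsto A_z$ is affine. Let $\tau$ be the transcript, including the algorithm's random seed, and let $m=\E[V\mid\tau]$. The output $\psi$ is a function of $\tau$, so $\E\bra\psi A_V\ket\psi=\E\bra\psi A_m\ket\psi$. An algorithm with error at most $\epsilon$ therefore satisfies
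\begin{equation}\label{eq:bayes}
\E\lmin(A_m)-\E\lmin(A_V)\le\epsilon.
\end{equation}
We first show that this forces $m$ to be long. We then bound how quickly queries can lengthen it.

\subsubsection{Optimization requires learning the couplings}

\begin{lemma}\label{lem:gainlower}
If $\epsilon\le n/(32k)$, then $\E g(V)\ge4\epsilon$.
\end{lemma}

\begin{proof}
Let $\Lambda_S=X_SW_{\min S}$. Then $\Lambda_S^\dagger=-\Lambda_S$ and $\Lambda_S^2=-I$. Put $\eta=\delta/(2k)$ and $U_S=\exp(\eta V_S\Lambda_S/2)$. We use the trial state $\prod_SU_S\ket\varnothing$, with the factors in any fixed order.

A product $O$ of $X$'s and $W$'s either commutes or anticommutes with $\Lambda_S$. In the first case $U_S^\dagger OU_S=O$. In the second,
\[
U_S^\dagger OU_S=\cos\eta\;O+V_S\sin\eta\;O\Lambda_S.
\]
So conjugating by $U_S$ and averaging over $V_S$ multiplies $O$ by $1$ or by $\cos\eta$. The factor is $1$ if $O$ acts trivially on $S$. We also have $\E[V_SU_S^\dagger X_SU_S]=\sin\eta\,W_{\min S}$.

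The signs are independent, so we may apply these rules one gate at a time. A given qubit lies in $d$ sets, and a given set meets at most $kd$ sets. In the trial state, therefore,
\[
\E\ev{W_i}\ge\cos^d\eta,\qquad\E[V_S\ev{X_S}]\ge\sin\eta\cos^{kd}\eta.
\]
The hypothesis gives $\eta^2\le kd\eta^2=\delta^2N/(4n)\le1/4$. Thus $\sin\eta\cos^{kd}\eta\ge\frac{23}{24}\cdot\frac78\eta\ge\frac34\eta$. Also $\E\nu\le nd\eta^2/4=kN\eta^2/4$. By \eqref{eq:sandwich},
\[
\E g(V)\ge\tfrac34\delta N\eta-kN\eta^2=\frac{\delta^2N}{8k}=4\epsilon.\qedhere
\]
\end{proof}

The next lemma bounds the gain from above without any perturbation series. Regard $F_z$ as the multilinear polynomial $F_z(x)=\sum_Sz_S\prod_{i\in S}x_i$, and set
\[
K(z)=\max_{x\in\{\pm1\}^n}\|\nabla^2F_z(x)\|.
\]
The function $K$ is convex in $z$, which will let us control $K(m)$ for every algorithm at once.

\begin{lemma}\label{lem:gainupper}
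For every $z\in\mathbb R^N$,
\[
g(z)\le\frac{\delta^2\|z\|^2}k+27n\Big(\frac{\delta K(z)}k\Big)^4.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\psi$, and let $x\in\{\pm1\}^n$ be the result of measuring every $X_i$ in $\psi$. We have $F_z=\frac1k\sum_ix_i\partial_iF_z$, and $\partial_iF_z$ does not depend on $x_i$. So \eqref{eq:flip} and Cauchy--Schwarz give
\begin{equation}\label{eq:euler}
\ev{F_z}\le\frac2k\sqrt\nu\,\big(\E\|\nabla F_z(x)\|^2\big)^{1/2}.
\end{equation}

Couple $x$ to a uniform string $y$, one coordinate at a time. Given the earlier coordinates, use a maximal coupling of the law of $x_i$ given $x_{<i}$ with a fair sign $y_i$. Then
\[
\Pr[x_i\ne y_i]=\tfrac12\E\big|\E[x_i\mid x_{<i}]\big|\le\|\Pi_i\psi\|.
\]
The inequality is \eqref{eq:flip}, with $O$ the sign of $\E[x_i\mid x_{<i}]$ viewed as a function of $X_1,\dots,X_{i-1}$. It follows that $\E\|x-y\|^2\le4\sum_i\|\Pi_i\psi\|\le4\sqrt{n\nu}$.

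By multilinearity, the Hessian at any point of $[-1,1]^n$ is a convex combination of the Hessians at the vertices. So $\nabla F_z$ is $K(z)$-Lipschitz on this cube. Moreover, $\E\|\nabla F_z(y)\|^2=k\|z\|^2$. Minkowski's inequality gives
\[
\big(\E\|\nabla F_z(x)\|^2\big)^{1/2}\le\sqrt k\,\|z\|+2K(z)(n\nu)^{1/4}.
\]
Combining this with \eqref{eq:sandwich} and \eqref{eq:euler},
\[
\lambda_0-\ev{H_z}\le\Big[\frac{2\delta\|z\|}{\sqrt k}\nu^{1/2}-\nu\Big]+\Big[\frac{4\delta K(z)n^{1/4}}k\nu^{3/4}-\nu\Big].
\]
The lemma follows from $2a\nu^{1/2}-\nu\le a^2$ and $4a\nu^{3/4}-\nu\le27a^4$, which hold for all $a,\nu\ge0$.
\end{proof}

\begin{lemma}\label{lem:learn}
There is $c_0=c_0(k)>0$ such that the following holds for $\epsilon\le c_0n$. If $m=\E[V\mid\tau]$ for some random variable $\tau$, and $\E g(V)-\E g(m)\le\epsilon$, then $\E\|m\|^2\ge N/16$.
\end{lemma}

\begin{proof}
We claim that $\E K(V)^4=O(N^2/n^2)$. For $k=1$ we have $K=0$. For $k\ge2$, fix $x\in\{\pm1\}^n$ and a unit vector $y$. Then $y^\top\nabla^2F_V(x)y=\sum_Sa_SV_S$, where $|a_S|\le\sum_{i\ne j\in S}|y_iy_j|$. By Cauchy--Schwarz,
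\[
\sum_Sa_S^2\le k^2\sum_S\sum_{i\ne j\in S}y_i^2y_j^2\le k^2\binom{n-2}{k-2}=:a^2=O(N/n^2).
\]
Apply Hoeffding's inequality, with a union bound over $x$ and over the $9^n$ unit vectors from Section~\ref{sec:prelim}. This gives $\Pr[K(V)>2at]\le2\cdot18^ne^{-t^2/2}$. Integrating, $\E K(V)^4=O(a^4n^2)$, as claimed.

Jensen's inequality gives $\E K(m)^4\le\E K(V)^4$. By Lemma~\ref{lem:gainupper},
\[
\E g(m)\le32\epsilon\,\frac{\E\|m\|^2}N+O(\epsilon^2/n).
\]
Choose $c_0\le1/(32k)$ so that the last term is at most $\epsilon$. For $k=1$ that term is absent, and we take $c_0=1/32$. Lemma~\ref{lem:gainlower} and the hypothesis give $\E g(m)\ge3\epsilon$, and the result follows.
\end{proof}

\subsubsection{The information in a query}

Call an observable \emph{tilted} if it is a real linear combination of tensor products of $I$, $X$ and $W$, each containing at least one $W$.

\begin{lemma}\label{lem:info}
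Let $A_v=A_0-\alpha\sum_{S\in\mathcal S}v_SX_S$, where $A_0$ is tilted, $\mathcal S$ is a collection of sets of qubits, and $\alpha>0$. Let $w\ge\alpha$ and $M\ge1$. For a branch $b$, let $M_b$ be the number of surviving $S\in\mathcal S$. Suppose that for every branch of order at most $r$:
\begin{itemize}
\item[(i)] either $M_b=0$ or $M_b\ge M$;
\item[(ii)] the surviving Pauli coefficients of $A_0$ have absolute sum at least $wM_b$.
\end{itemize}
Then every order-$r$ algorithm making $T$ queries satisfies
\[
\E\|m\|^2\le15\kappa T,\qquad\kappa=\frac{\alpha^2}{w^2M}.
\]
If $r=0$, one may instead take $\kappa$ to be any upper bound on $\alpha^2\PN{A_v}^{-2}\sum_S\ev{X_S}^2$ over the states that the algorithm can query.
\end{lemma}

\begin{proof}
Distinct tensor products of $I,X,W$ have disjoint Pauli expansions. So $\Gamma(b)$ and $\Gamma$ do not depend on $v$, and only the sign of an output carries information. For a fixed query, the mean of this sign is an affine function $\mu(v)=\mu_0+u\cdot v$. We claim that
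\begin{equation}\label{eq:sens}
|\mu(v)|\le\bar\mu:=\tfrac12(1+2^{-1/2}),\qquad\|u\|^2\le\kappa.
\end{equation}

By (O3) and convexity, it suffices to check one branch. Write $\Gamma(b)=\Gamma_0+\alpha M_b$, where $\Gamma_0\ge wM_b\ge\alpha M_b$ is the contribution of $A_0$. Each tensor product $O$ in $A_0$ has $\|O\|=1$ and $\PN O\ge\sqrt2$, and its Pauli strings all have the same support. So the surviving part of $A_0$ has operator norm at most $\Gamma_0/\sqrt2$. By (O1),
\[
|\mu(v)|\le\frac{\Gamma_0/\sqrt2+\alpha M_b}{\Gamma_0+\alpha M_b}\le\bar\mu.
\]
If $M_b=0$, then $u=0$. Otherwise $u$ has at most $M_b$ nonzero entries, each of size at most $\alpha/(wM_b)$ by (O1). Hence $\|u\|^2\le\alpha^2/(w^2M)$. For $r=0$ we have exactly $u_S=-\alpha\ev{X_S}/\PN{A_v}$, which gives the alternative value of $\kappa$. This proves \eqref{eq:sens}.

Let $p_v$ be the law of $\tau$ given $V=v$, and let $v^S$ be $v$ with entry $S$ flipped. The chain rule, \eqref{eq:kl} and \eqref{eq:sens} give, for every $v$,
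\[
\sum_SD(p_v\|p_{v^S})\le\E_{p_v}\sum_{t=1}^T\frac{4\|u^{(t)}\|^2}{1-\bar\mu^2}\le15\kappa T,
\]
where $u^{(t)}$ belongs to the $t$th query.

Now fix all entries of $V$ other than $V_S$, and let $p_\pm$ be the two resulting laws of $\tau$. Under this conditioning, the mean square of $\E[V_S\mid\tau,V_{-S}]$ is
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\min\{D(p_+\|p_-),D(p_-\|p_+)\}.
\]
By Jensen's inequality, $\E m_S^2\le\E D(p_V\|p_{V^S})$. Summing over $S$ proves the lemma.
\end{proof}

Suppose that $\mathcal S$ consists of all $k$-subsets of $[n]$. Then (O2) shows that condition (i) holds with
\begin{equation}\label{eq:M}
M=\binom{n-r}{k-r}\quad\text{if }r\le k,\qquad M=1\quad\text{if }r>k.
\end{equation}

\subsubsection{Completing the proof}

\paragraph{Orders $r\le k-1$.}
We build a hard family on $n+2$ qubits, which changes only the constants. Let $H_z$ act on the first $n$ qubits, and define it using the precision parameter $\epsilon_0=c_0n$ in place of $\epsilon$. Thus $\delta=\Theta(n^{(1-k)/2})$. Call the two extra qubits $a$ and $a'$. Let $\bar X$ be the average of $X_B$ over all $(k-1)$-subsets $B\subseteq[n]$. Put $h=\epsilon/\epsilon_0$ and $J=E/12$, and define
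\[
A_z=hH_z+G,\qquad G=J\big[\bar X(W_a-W_{a'})-W_a-W_{a'}\big].
\]
The term $G$ adds noise to the oracle without changing the optimization problem. Indeed, on the joint eigenspaces of $W_a$ and $W_{a'}$ it equals $-2J$, $2J$ or $\pm2J\bar X$. So $G\succeq-2J$, with equality when $W_a=W_{a'}=1$. Therefore
\begin{equation}\label{eq:pad}
\lmin(A_z)=h\lmin(H_z)-2J\qquad\text{for all }z.
\end{equation}

We have $\PN G=4\sqrt2J<E/2$ and $\PN{hH_v}=O(h(n+\delta N))=O(\epsilon n^{(k-1)/2})$. So $A_v\in\mathcal L_{n+2,k}(E)$ when $c$ is small. By \eqref{eq:bayes} and \eqref{eq:pad}, an algorithm with error $\epsilon$ has $\E g(V)-\E g(m)\le\epsilon_0$. Lemma~\ref{lem:learn} gives $\E\|m\|^2\ge N/16$.

We now check the hypotheses of Lemma~\ref{lem:info}. The observable $A_0$ is tilted, and $\alpha=h\delta=\Theta(\epsilon n^{-(k+1)/2})$. Condition (i) is given by \eqref{eq:M}. For (ii), take a surviving $k$-set $S$. Its core has at most $k-1$ elements, so $S$ contains a $(k-1)$-set $B$ such that $B\cup\{a\}$ survives. Each $B$ lies in at most $n$ sets $S$. Hence at least $M_b/n$ of the terms $X_BW_a$ survive, each with coefficient at least $J/n^{k-1}$. So (ii) holds with $w=J/n^k$, and $w\ge\alpha$ when $c$ is small. We conclude that
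\[
T\ge\frac{Nw^2M}{240\alpha^2}
=\Omega\Big(n^k\cdot\frac{E^2}{n^{2k}}\cdot n^{k-r}\cdot\frac{n^{k+1}}{\epsilon^2}\Big)
=\Omega\Big(\frac{n^{k+1-r}E^2}{\epsilon^2}\Big).
\]

\paragraph{Orders $r\ge k$.}
Let $\mathcal S$ consist of $\ell=\lfloor n/2\rfloor$ disjoint pairs of qubits. Put $\alpha=2\epsilon/\ell$ and
\[
A_z=-\sum_{S\in\mathcal S}\Big(\frac E{2n}W_S+\alpha z_SX_S\Big).
\]
For $\epsilon\le E/6$ we have $\alpha\le E/n$, so $A_v\in\mathcal L_{n,k}(E)$. On each pair, $W_S$ and $X_S$ commute and take all four combinations of signs. Hence $\lmin(A_z)=-\ell E/(2n)-\alpha\|z\|_1$. By \eqref{eq:bayes}, $\E\|m\|_1\ge\ell/2$, and so $\E\|m\|^2\ge\ell/4$. Lemma~\ref{lem:info} applies at every order, with $w=E/n$ and $M=1$. It gives $T\ge\ell w^2/(60\alpha^2)=\Omega(nE^2/\epsilon^2)$. This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:gap}: the gapped family}

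Now $\epsilon\le cn^{2-k}$. For small $c$ this implies $\epsilon\le c_0n$ and $\delta\le1/d$. Summing coefficients, we find
\begin{equation}\label{eq:weights}
\PN{H_v}=\Theta(n),\qquad\delta\le\Gamma_R=O(n^{1-|R|})\quad\text{for }|R|\le k.
\end{equation}

\subsubsection{States near the optimum}

Write $\psi_t$ for the component of $\psi$ in the eigenspace $\hat\nu=t$.

\begin{lemma}\label{lem:corr}
Let $k\ge2$. There is $\zeta=O(\sqrt{\epsilon n^{k-2}})$ such that, for every vector $\psi$ and every $z$ with $\|z\|\le\sqrt N$,
\[
\delta|\bra\psi F_z\ket\psi|\le2\delta\sqrt N\,\|\psi_0\|\|\psi_k\|+\zeta\nu.
\]
\end{lemma}

\begin{proof}
Identify $\ket B$ with the function $\prod_{i\in B}x_i$ on the uniform cube. Then $F_z$ acts by multiplication, and $\hat\nu$ measures degree. Let $\phi$ be real with degree at most $t$, where $t\ge1$. H\"older's inequality and Theorem~\ref{thm:bonami} give
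\[
|\E F_z\phi^2|\le\|F_z\|_{L^{t+1}}\|\phi\|_{L^{2+2/t}}^2\le t^{k/2}\|z\|(1+2/t)^t\|\phi\|_{L^2}^2.
\]
So the compression of $F_z$ to degrees at most $t$, which is a real symmetric matrix, has norm at most $e^2t^{k/2}\sqrt N$.

Expand $\bra\psi F_z\ket\psi=\sum_{s,t}\bra{\psi_s}F_z\ket{\psi_t}$. A term with one index equal to $0$ vanishes unless the other is $k$. These terms contribute at most $2\sqrt N\|\psi_0\|\|\psi_k\|$. A term with $s,t\ge1$ vanishes unless $|s-t|\le k$, in which case
\[
\max(s,t)^{k/2}\le n^{k/2-1}\sqrt{(k+1)st}.
\]
Since $\sum_{|s-t|\le k}\sqrt{st}\,\|\psi_s\|\|\psi_t\|\le(2k+1)\nu$, these terms contribute $O(\sqrt Nn^{k/2-1}\nu)$. Multiply by $\delta$ and use $\delta^2N=32k\epsilon$.
\end{proof}

Choose $c$ so that $\zeta\le1/2$. For unit vectors $\psi$ and $\|z\|\le\sqrt N$, the bound $\|\psi_k\|^2\le\nu/k$ gives
\begin{equation}\label{eq:form}
\delta|\ev{F_z}|\le2\sqrt{32\epsilon\nu}+\nu.
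\end{equation}
This also holds for $k=1$, by \eqref{eq:flip}. Together with \eqref{eq:sandwich}, it yields
\[
\nu-2\sqrt{32\epsilon\nu}\le\ev{H_v}-\lambda_0\le5\nu+2\sqrt{32\epsilon\nu}.
\]
We draw three conclusions.
\begin{itemize}
\item We have $g(v)\le32\epsilon$, so $\ket\varnothing$ is $32\epsilon$-optimal for every $H_v$.
\item Every state with $\nu\le\epsilon$ lies in the vicinity.
\item Every state in the vicinity has $\nu-2\sqrt{32\epsilon\nu}\le100\epsilon$, and hence $\nu\le328\epsilon$.
\end{itemize}

For $k\ge2$, Lemma~\ref{lem:corr} shows that every unit vector orthogonal to $\ket\varnothing$ has $\ev{H_v}-\lambda_0\ge(2-\zeta)\nu\ge1$. By the min--max principle the spectral gap is at least $1$. For $k=1$ the qubits do not interact, and the gap is $2\sqrt{4+\delta^2}$.

\subsubsection{Lower bounds}

By \eqref{eq:bayes} and Lemma~\ref{lem:learn}, error $\epsilon$ requires $\E\|m\|^2\ge N/16$. The terms $W_S$ and $X_S$ survive together, so Lemma~\ref{lem:info} applies with $\alpha=\delta$, $w=1/d$ and $M$ as in \eqref{eq:M}. Thus
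\[
T\ge\frac{NM}{240d^2\delta^2}=\frac{n^2M}{7680k^3\epsilon}.
\]
This is the lower bound in (a). It also bounds $\Qv_k$ from below.

For a state in the vicinity, maximize \eqref{eq:form} over $\|z\|\le\sqrt N$. This gives $\delta^2N\sum_S\ev{X_S}^2=O(\epsilon^2)$. For zeroth-order algorithms confined to the vicinity, we may therefore take $\kappa=O(\epsilon^2/(Nn^2))$ in Lemma~\ref{lem:info}. Hence
\[
T\ge\frac N{240\kappa}=\Omega\Big(\frac{n^{2k+2}}{\epsilon^2}\Big).
\]

\subsubsection{Upper bounds}

\begin{lemma}\label{lem:round}
Given $\hat v\in[-1,1]^N$, one can write down in polynomial time a state whose error for $H_v$ is at most $16\epsilon\rho+\epsilon/2$, where $\rho=\|\hat v-v\|^2/N$.
\end{lemma}

\begin{proof}
For $k=1$, take the product ground state of $H_{\hat v}$. The true field on qubit $i$ has strength $\sqrt{4+\delta^2}\le4$, and its angle with the estimated field is at most $\delta|\hat v_i-v_i|/2$. The error is therefore at most $\delta^2\|\hat v-v\|^2/2=16\epsilon\rho$.

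For $k\ge2$, let $\omega\ge2k$ be the eigenvalue of $H_0-\lambda_0$ on the states $\ket S$. Put $g_*=\delta^2N/\omega\le16\epsilon$. For any unit vector, $\ev{H_0}-\lambda_0\ge\max(\nu,\omega\|\psi_k\|^2)$. So Lemma~\ref{lem:corr} gives
\[
g(v)\le\max_{y\ge0}\big[2\delta\sqrt Ny-(1-\zeta)\omega y^2\big]=\frac{g_*}{1-\zeta}.
\]
Output the normalization of $\phi=\ket\varnothing+\phi'$, where $\phi'=(\delta/\omega)\sum_S\hat v_S\ket S$. We have $\|\phi'\|^2\le g_*/\omega\le4\epsilon$. Lemma~\ref{lem:corr} gives $\delta|\bra{\phi'}F_v\ket{\phi'}|\le\zeta k\|\phi'\|^2\le\zeta g_*$. Hence
\[
\bra\phi(\lambda_0-H_v)\ket\phi\ge\frac{\delta^2}\omega\big(2v\cdot\hat v-\|\hat v\|^2\big)-\zeta g_*=g_*(1-\rho-\zeta).
\]
Since $\|\phi\|\ge1$, the error is at most
\[
\bra\phi(H_v-\lmin(H_v))\ket\phi\le g_*\Big[\frac{1+4\epsilon}{1-\zeta}-1+\zeta+\rho\Big].
\]
Both $\epsilon$ and $\zeta$ tend to $0$ with $c$, so this is at most $16\epsilon\rho+\epsilon/2$ for small $c$.
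\end{proof}

It now suffices to obtain an unbiased estimate of each $v_S$ with variance at most $1/32$. Clipping the estimates to $[-1,1]$ gives $\E\rho\le1/32$, and hence expected error at most $\epsilon$. There are four cases.

\paragraph{Order $r\le k$, unrestricted.}
By Lemma~\ref{lem:probe}, $O(\Gamma_R^2/\delta^2)$ random probes of $R$ suffice for all $S\supseteq R$ simultaneously. Do this for every $R$ of size $r$. By \eqref{eq:weights}, the total is $O(n^r\cdot n^{2-2r}N/\epsilon)=O(n^{k+2-r}/\epsilon)$.

\paragraph{Order $k$, in the vicinity.}
For each $S$, use the parameterization $\prod_{i\in S}e^{-iZ_i\theta_i/2}\ket\varnothing$, and query the mixed derivative in all $k$ angles at $\theta=0$. The density matrix of each rotated qubit has derivative $-X/(2\sqrt2)$. So the output has magnitude $\Gamma_S$ and mean $-(-1/\sqrt2)^k\delta v_S$. The total is $O(N\Gamma_S^2/\delta^2)=O(n^2/\epsilon)$.

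\paragraph{Order $1$, in the vicinity.}
For each $S$, pick $i\in S$ and apply a single pulse to $\ket\varnothing$, with generator $A=Z_iX_{S\setminus\{i\}}$. At $\theta=0$ the derivative is $-\operatorname{Im}\bra\varnothing AH_v\ket\varnothing=\delta v_S/\sqrt2$. The output has magnitude at most $\sum_{j\in S}\Gamma_{\{j\}}=O(1)$. The total is $O(N/\delta^2)=O(n^{2k}/\epsilon)$.

\paragraph{Order $0$, in the vicinity.}
Draw a uniform $s\in\{\pm1\}^N$ and query
\begin{align*}
&\sqrt{1-\epsilon/k}\,\ket\varnothing+\sqrt{\epsilon/(kN)}\sum_Ss_S\ket S&&\text{if }k\ge2,\\
&\prod_i\big(\sqrt{1-\epsilon/n}+\sqrt{\epsilon/n}\,s_iX_i\big)\ket\varnothing&&\text{if }k=1.
\end{align*}
Both states have $\nu=\epsilon$. In both cases the energy is an even function of $s$ minus $\gamma\,s\cdot v$, for a known $\gamma=\Theta(\epsilon/N)$. So $-s_S\xi/\gamma$ is unbiased for $v_S$, for every $S$ at once, and has second moment $O(n^2N^2/\epsilon^2)$. Thus $O(n^{2k+2}/\epsilon^2)$ queries suffice. This proves Theorem~\ref{thm:gap}.\qed

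\subsection{Proof of Theorem~\ref{thm:exp}: exponential separation}

We have $\ket s\bra s=2^{-n}\sum_{B\subseteq[n]}(-1)^{\sum_{i\in B}s_i}Z_B$. So $\Gamma(b)$ and $\Gamma$ do not depend on $s$.

\paragraph{Lower bound.}
Fix a query, and let $\mu_s$ be the mean of the sign of its output when the hidden string is $s$. By (O2), a branch with $\Gamma(b)>0$ has $\Gamma(b)\ge2^{-r}$. For any choice of signs, the operator $\sum_s\pm\ket s\bra s$ has norm $1$. So (O1) gives $\sum_s|\bra\theta\mathcal D_b(\ket s\bra s)\ket\theta|\le1$. By (O3), $\sum_s|\mu_s|\le2^r$.

Consider a reference run in which every output sign is a fair coin. Couple it to the run with hidden string $s$, so that while the two agree, the next query separates them with probability $|\mu_s|/2$. The reference run does not depend on $s$. For uniform $s$, the runs therefore separate within $T$ queries with probability at most $T2^{r-n-1}$, and the reference output has average fidelity $2^{-n}$ with $\ket s$. Error $1/4$ requires $3/4\le2^{-n}+T2^{r-n-1}$. Hence $T\ge2^{n-r}$.

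\paragraph{Upper bound.}
Let $|R|=r$, and let $y$ be a guess for the bits of $s$ outside $R$. Probe $R$ with the computational basis state that is $0$ on $R$ and $y$ elsewhere. By Lemma~\ref{lem:probe}, the output has magnitude $2^{-r}$. Its mean is $\pm2^{-r}$ if $y$ is correct, and $0$ otherwise. So a correct guess gives a constant sequence of outputs, and a wrong guess gives independent fair signs.

To test a guess, repeat the probe up to $n+6$ times and reject at the first disagreement. A correct guess is always accepted. A wrong guess costs at most $3$ queries in expectation and is accepted with probability $2^{-n-5}$.

First take $R=[r]$ and test guesses until one is accepted. This determines $s_{r+1},\dots,s_n$. Then, for each $i\le r$, take $R=([r]\setminus\{i\})\cup\{n\}$ and test $s_i=0$, using the bits already found. There are at most $2^{n-r}+r\le2^{n+1}$ tests, so the result is wrong with probability at most $1/16$. The expected cost is at most $3\cdot2^{n-r}+n(n+6)$. Stopping at eight times this number adds at most $1/8$ to the failure probability. The error of any state is at most $1$, so the expected error is below $1/4$.\qed

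\section{Conclusion and open questions}\label{sec:concl}

In the Harrow--Napp model, the advantage of gradients over energies recurs at every order up to the locality of the observable. For general $k$-local observables at high precision, each step saves a factor $\Theta(n)$, whatever the ansatz and wherever the queries are made. The saving arises because a mixed derivative on $r$ qubits removes the noise of every term that misses one of them.

Three questions remain open here. First, Theorem~\ref{thm:main} requires $\epsilon/E=O(n^{(1-k)/2})$, and we have not determined the complexity at coarser precision. Second, we have not found the tight cost of the intermediate orders $0<r<k$ when queries are confined to the vicinity. Third, our hard instances for orders below $k$ have all-to-all interactions when $k\ge2$. It would be useful to know how the hierarchy depends on the interaction hypergraph, and how much of it is present in electronic-structure Hamiltonians.

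\end{document}
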